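# The Gradient Complexity of Logistic Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the parameter $\theta^*\in\mathbb R^d$ of a logistic model with Gaussian design can be estimated from $T$ gradient evaluations. Suppose that $\|\theta^*\|_2\asymp R\ge1$ and that there are $n\ge Rd$ samples, and put $R_T=\min\{R,(n/d)^{1-2^{1-T}}\}$. For $d\gtrsim T$, we show that the minimax error is of order $\sqrt{d/(nR_T)}$ for the direction of $\theta^*$. For the norm it is of order $R^3/\sqrt{nR_T^3}$, whenever this is at most $R/(T\log^2n)$. The lower bounds are non-asymptotic and cover every algorithm that accesses the design through matrix–vector products. A normalized mini-batch gradient method attains both rates. Consequently, for large $R$, the full-data minimax rate takes exactly two gradients when $n=R^2d$, three when $n=R^{4/3}d$, and, in high dimensions, $\log_2\log_2R+O(1)$ when $n\asymp Rd$. The proofs reduce an arbitrary algorithm to a Gaussian observation of the true margins together with a few exact linear measurements of them.

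## 1 Introduction

Logistic regression models a binary label $y_i$ through the sigmoid $s(a)=1/(1+e^{-a})$ of a linear score $x_i^\top\theta^*$. It is usually fitted by evaluating the gradient of the logistic loss,
$$\nabla L(\theta)=\tfrac1nX^\top\big(s(X\theta)-y\big),$$
at a sequence of points, where $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$. We work in the standard Gaussian setting.

**Assumption 1.** The samples are i.i.d., with $x_i\sim N(0,I_d)$ and $y_i\mid x_i\sim\mathrm{Bernoulli}(s(x_i^\top\theta^*))$. For some $R\ge1$, the parameter lies in $\Theta_R=\{\theta:R\le\|\theta\|_2\le2R\}$, and $n\ge Rd$.

Chen and Mazumdar [CM26a] studied estimation and optimization jointly in this model. For $n\gtrsim R^6d\log n$, they showed that gradient descent (GD) reaches error $O(\sqrt{R^5d/n})$ after $\tilde O(R^3)$ iterations. They later showed [CM26b] that, for $n\gtrsim Rd$ and unrestricted access to the data, the minimax rate is
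$$\sqrt{Rd/n}+\sqrt{R^3/n}.\tag{1}$$
The first result concerns one algorithm, and the second places no limit on computation. We study the question between them:

*What is the smallest estimation error that any method can achieve with $T$ gradients?*

A gradient consists of a product with $X$ followed by a product with $X^\top$. Our lower bounds allow considerably more.

**Definition 1.** A *$(T,K)$-algorithm* knows $n,d,R$ and the labels $y$, may be randomized, and runs for $T$ rounds. In each round it first makes *forward* queries $u\mapsto Xu$ and then *backward* queries $w\mapsto X^\top w$. It makes at most $K$ queries in total, and the answers are exact. Each query, and the output, is an arbitrary measurable function of everything seen so far.

A method that evaluates $T$ full-batch or mini-batch gradients is a $(T,2T)$-algorithm, whatever its stepsizes or momentum. The same holds for any other loss that depends on $\theta$ through $X\theta$, such as the ReLU loss.

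### 1.1 Related Works

**Parameter estimation.** Hsu and Mazumdar [HM24] proved the lower bound $\sqrt{d/(nR)}$ for the direction. The maximum likelihood estimator attains it when $n\gtrsim Rd$ [CLM24]. Matsumoto and Mazumdar [MM25] showed that normalized subgradient descent on the ReLU loss has direction error $O(\varepsilon^{1-2^{-t}})$ after $t$ steps, where $\varepsilon$ is the optimal error up to logarithms. The estimator of [CM26a, Algorithm 2] runs $\log_2\log_2(n/d)$ such steps and then estimates the norm by inverting a moment equation. The optimal norm rate $\sqrt{R^3/n}$ was obtained by debiasing in [CM26b]. None of these works bounds the number of iterations from below.

**Lower bounds for first-order methods.** The closest results are those of Celentano, Montanari and Wu [CMW20] and Montanari and Wu [MW22]. They prove that Bayes approximate message passing is optimal among regular (for example, Lipschitz) first-order methods. Their limit takes $d\to\infty$ with $n/d$, the signal strength and the number of iterations fixed. It gives sharp constants, but does not cover growing $R$, $n/d$ or $T$. It also says nothing about the norm error, which vanishes in that limit. Non-asymptotic bounds for adaptive matrix–vector products are known for other problems, including PCA [SER18] and finding a solution of the binary perceptron [QC26]. A classical analogue of our iterated logarithm is the optimality of interpolation search [YY76].

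### 1.2 Our Contributions

Our results are expressed through the *effective signal strength*
$$R_T:=\min\big\{R,\ (n/d)^{1-2^{1-T}}\big\}.$$

- Every $T$-round algorithm has direction error $\Omega(\sqrt{d/(nR_T)})$, even if it makes $d/100$ queries (Theorem 1).
- Every $(T,K)$-algorithm has norm error $\Omega(R^3/\sqrt{nR_T^3})$, provided this is at most $R/(K\log^2n)$ (Theorem 2).
- One mini-batch gradient per round attains both rates, with no logarithmic loss (Theorem 3).

Thus, in the stated range, the minimax $\ell_2$ rate with $T$ gradients is
$$R\sqrt{\frac d{nR_T}}+\frac{R^3}{\sqrt{nR_T^3}}.$$
This reduces to (1) when $R_T=R$, and it determines how many gradients (1) requires (Corollary 1).

**Notation.** We write $\theta^*=\rho r$, where $\rho=\|\theta^*\|_2$, and $\kappa=d/n$. The symbols $c,C,\lesssim,\asymp$ involve only universal constants. For a subspace $V$, the projections onto $V$ and $V^\perp$ are $P_V$ and $P_V^\perp$. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $z_-=\max\{-z,0\}$. As in [CM26a], $q(a)=\mathbb E[g\,s(ag)]$ for $g\sim N(0,1)$.

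**Overview.** Section 2 states the lower bounds and outlines their proofs. Section 3 gives the matching estimator, and Section 4 concludes. Theorems 1, 2 and 3 are proved in Appendices A, B and C. Appendix D collects standard facts.

## 2 Lower Bounds

Throughout this section, Assumption 1 holds, $d$ exceeds a universal constant, and $1\le T\le K\le d/100$.

### 2.1 Direction

**Theorem 1 (Direction lower bound).** For every $(T,K)$-algorithm with output $\hat r\in\mathbb R^d$, there is a $\theta^*=Rr$ with $\|r\|_2=1$ such that, with probability at least $1/3$,
$$\|\hat r-r\|_2\ge c\sqrt{\frac d{nR_T}}\asymp\Big(\frac dn\Big)^{1-2^{-T}}+\sqrt{\frac d{nR}}.$$

**Remark 1.** The bound does not depend on $K$. Evaluating up to $d/(200T)$ gradients in parallel in each round therefore improves the direction error by at most a constant factor.

**Remark 2.** The proof also covers $\|\theta^*\|_2\ge n/d$, including noiseless halfspaces. There it gives error at least $c(d/n)^{1-2^{-T}}$ for every $T\le\log_2\log_2(n/d)-3$. In this regime, the convergence bound of [MM25] is therefore optimal at each such iteration, up to logarithmic factors.

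### 2.2 Norm

**Theorem 2 (Norm lower bound).** For every $(T,K)$-algorithm with output $\hat\rho\in\mathbb R$, there is a $\theta^*\in\Theta_R$ such that, with probability at least $1/3$,
$$\big|\hat\rho-\|\theta^*\|_2\big|\ge c\min\bigg\{\frac{R^3}{\sqrt{nR_T^3}},\ \frac R{K\log^2n}\bigg\}.$$

**Remark 3.** A shortage of rounds hurts the norm more than the direction. The full-data rates are multiplied by $(R/R_T)^{3/2}$ and $(R/R_T)^{1/2}$, respectively. For $T=1$ the norm rate is $R^3/\sqrt n$. This is also the first term in [CM26a, Theorem 3], whose norm estimator uses a non-adaptive backward query.

### 2.3 Technical Overview

Let $\ell_i=(2y_i-1)x_i^\top r$ be the true margins, and let $D$ be the distance from $r$ to the span of the forward queries.

**A Gaussian channel.** Given $r$, the whole interaction can be simulated from two sources (Lemma 2). The forward queries together reveal $\ell$ in independent Gaussian noise, at signal-to-noise ratio $D^{-2}-1$. Each backward query reveals one exact linear functional of $\ell$.

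**Bounding the direction.** After the noisy observation, only about $nD$ margins have an uncertain sign. A change of measure shows that all backward queries in a round carry signal energy $O(nD)$, against noise energy of order $d$. So one round can reduce $D$ only to about $\sqrt{\kappa D}$.

**Bounding the norm.** The score for $\rho$ is concentrated on margins of size $1/R$, which noise of size $D$ blurs. The difficulty is that the exact measurements are adaptive and have infinite precision. We split the score into a term of small variance and a second derivative. We then integrate the latter by parts inside the affine subspace cut out by the measurements. Each sample contributes in proportion to its leverage, and the leverages sum to at most $K$.

## 3 Matching Error Rate

For a unit vector $r'$, the population gradient at $nr'$ is $q(n)r'-q(\rho)r$ (Lemma 7). Subtracting a fresh mini-batch gradient from $q(n)r'$ gives an unbiased estimate of $q(\rho)r$, whose variance shrinks as $r'$ approaches $r$.

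The direction update below is a smoothed mini-batch version of that in [MM25]. Inverting $q$ follows [CM26a], and debiasing an estimate of $q(\rho)^2$ follows [CM26b]. Here the last gradient serves for both the direction and the norm.

> **Algorithm 1** (Estimation from $T$ gradients)
>
> Take disjoint batches $I_1,\dots,I_T$ of sizes $n_t=\lfloor2^{t-T-1}n\rfloor$, and a unit vector $\hat r_0$.
>
> **Step 1 (direction).** For $t=1,\dots,T$, set $\xi_i=s(n\,x_i^\top\hat r_{t-1})-y_i$ for $i\in I_t$, and
> $$v_t=q(n)\hat r_{t-1}-\frac1{n_t}\sum_{i\in I_t}\xi_ix_i,\qquad\hat r_t=\frac{v_t}{\|v_t\|_2}.$$
> **Step 2 (norm).** Set $\hat Q=\|v_T\|_2^2-\frac{d-2}{n_T^2}\sum_{i\in I_T}\xi_i^2$. Let $\hat\rho=q^{-1}(\hat Q^{1/2})$ if $0<\hat Q<\frac1{2\pi}$, and $\hat\rho=1$ otherwise.
>
> **Output** $\hat\theta=\hat\rho\,\hat r_T$.

This is a $(T,2T)$-algorithm, and it does not use $R$.

**Theorem 3 (Performance of Algorithm 1).** Let Assumption 1 hold, with $d\ge2$ and $2^T\le n$. With probability at least $0.9$,
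$$\|\hat r_T-r\|_2\le C\sqrt{\frac d{nR_T}},$$
and, if $nR_T^3\ge C'R^4$ for a large universal constant $C'$, also
$$|\hat\rho-\rho|\le C\frac{R^3}{\sqrt{nR_T^3}}.$$

The condition $2^T\le n$ is harmless, because $R_T\ge R/2$ once $2^{T-1}\ge\log_2(n/d)$. The condition for the norm only asks that the bound be a small multiple of $R$.

Along a sequence of problems with $R\to\infty$, say that *$T$ gradients suffice* if some $(T,2T)$-algorithm attains (1) up to a constant, with probability $0.9$, uniformly over $\Theta_R$.

**Corollary 1 (Gradient complexity).**

(a) Fix $\lambda>0$, and let $n=\lceil R^{1+\lambda}d\rceil$ with $d$ at least a constant depending on $\lambda$. Then a fixed number $T$ of gradients suffice if and only if $T\ge1+\log_2(1+1/\lambda)$.

(b) Let $Rd\le n=O(Rd)$ and $d\ge\log^5n$. Then $T$ gradients suffice if and only if $T\ge\log_2\log_2R-O(1)$.

**Remark 4.** At the sample sizes for which [CM26a] analyzes GD, two gradients already attain the minimax rate. When $R\to\infty$, no method attains it with one.

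## 4 Conclusion

We determined the minimax error of logistic regression with Gaussian design as a function of the number of gradients. Three limitations remain. First, the norm bounds do not match when the error lies between $R/(K\log^2n)$ and $R$. Second, our upper bound uses mini-batches, and we do not show that full-batch gradients alone attain it. Third, the lower bounds need $d\gtrsim K$. This is unavoidable under Definition 1, since $d$ queries reveal $X$, but it may be unnecessary for an oracle that returns only $\nabla L$.

## A Proof of Theorem 1 (Direction Lower Bound)

### A.1 Setup

Let $A$ have rows $(2y_i-1)x_i^\top$. Since $s(a)+s(-a)=1$, the labels are uniform and independent of $A$. We treat them as part of the algorithm's random seed, and regard all queries as products with $A$ or $A^\top$. The *transcript* consists of the seed and the answers so far.

Draw $r$ uniformly from the sphere. Let $\mathbb P_\rho$ be the resulting law when $\theta^*=\rho r$, and put $\ell=Ar$. Under $\mathbb P_0$, the matrix $A$ is standard Gaussian and independent of $r$. Moreover,
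$$\frac{d\mathbb P_\rho}{d\mathbb P_0}=\prod_{i=1}^n2s(\rho\ell_i)\le2^n.\tag{2}$$
In this appendix $\rho=\infty$ is allowed, with $s(\rho z)=\mathbf 1\{z>0\}$.

Let $V\subset\mathbb R^d$ and $W\subset\mathbb R^n$ be the current spans of the forward and backward queries. By linearity, we may assume that the queries of each type are orthonormal.

After each round we grant the algorithm extra forward queries, called *closing queries*, along an orthonormal basis of $P_V^\perp A^\top W$. There is at most one for each backward query, so $\dim V\le K$ and $\dim W\le K$ throughout. The inclusion $A^\top W\subset V$ holds initially, and from each closing until the next backward query. Define
$$D=\|P_V^\perp r\|_2,\qquad b=P_V^\perp r/D,\qquad m=AP_Vr,$$
so that $Ab=(\ell-m)/D$. We have $D>0$ almost surely under $\mathbb P_0$, and hence under $\mathbb P_\rho$.

**Lemma 1 (Symmetry).** Whenever $A^\top W\subset V$, the vector $b$ is uniform on the unit sphere of $V^\perp$, conditionally on the transcript.

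*Proof.* We have $P_WAP_V^\perp=0$. By Lemma 6, under $\mathbb P_0$ and given $r$ and the transcript, $\ell\sim N(m,D^2P_W^\perp)$. By (2), the posterior density of $r$ under $\mathbb P_\rho$ is proportional to the expectation of $\prod_is(\rho\ell_i)$ under this Gaussian law. It therefore depends on $r$ only through $P_Vr$. ∎

### A.2 Reduction to a Gaussian channel

Let $Y_\tau=\tau\ell+B_\tau$, where $B$ is an independent standard Brownian motion in $\mathbb R^n$. This is the observation process of Eldan's stochastic localization; see [EM22].

**Lemma 2 (Simulation).** There is a simulator, not depending on $\rho$, that reproduces the joint law of $r$, $\ell$ and the transcript under every $\mathbb P_\rho$. It uses only $r$, independent randomness, the process $Y$, and the numbers $w^\top\ell$ for the backward queries $w$. Moreover:

(i) After each query it has read $Y$ exactly up to time $\tau=D^{-2}-1$, and $P_W^\perp m=D^2P_W^\perp Y_\tau$.

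(ii) The answer to a backward query $w$ satisfies $P_V^\perp A^\top w=\gamma b+z$. Here $\gamma=w^\top(\ell-m)/D$, and $z$ is a fresh standard Gaussian vector in $(V+\mathbb Rr)^\perp$.

*Proof.* Given $r$, $\ell$ and the transcript, the block of $A$ on $W^\perp\otimes(V+\mathbb Rr)^\perp$ is standard Gaussian. Under $\mathbb P_0$ this is Lemma 6, with $Ar$ treated as an additional query. It remains true under $\mathbb P_\rho$, because (2) depends only on $\ell$.

For a backward query, $P_VA^\top w$ is already known, and the remaining part has the law described in (ii).

For a forward query, write $u=\alpha b+\beta u'$, where $u'$ is a unit vector orthogonal to $V+\mathbb Rr$ and $\alpha^2+\beta^2=1$. After changing signs, $\alpha\ge0$ and $\beta>0$. The part $P_WAu$ is already known, and
$$P_W^\perp Au=P_W^\perp\big(\alpha(\ell-m)/D+\beta\zeta\big)$$
with a fresh $\zeta\sim N(0,I_n)$. The new distance is $D'=\beta D$, so $\tau$ must increase by $\Delta\tau=\alpha^2/(\beta D)^2$.

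If $\alpha=0$, draw $\zeta$ independently. Otherwise take $\zeta=\Delta B/\sqrt{\Delta\tau}$, which is fresh by the strong Markov property. Then
$$\alpha\ell/D+\beta\zeta=(\beta^2D/\alpha)\,\Delta Y,$$
so the simulator can compute the answer. Finally, $m'=m+\alpha DAu$ satisfies
$$P_W^\perp m'=\beta^2P_W^\perp(m+D^2\Delta Y)=D'^2P_W^\perp Y_{\tau+\Delta\tau}.$$
The identity in (i) holds initially and survives any enlargement of $W$. This completes the induction. ∎

### A.3 Progress in one round

**Lemma 3 (Signal in a round).** Fix a round. Let $D$ be the distance during its backward queries, and let $\gamma=(\gamma_1,\dots,\gamma_k)$ collect their coefficients from Lemma 2(ii). With $\epsilon_*=\max\{\kappa,1/\rho\}$,
$$\mathbb P_\rho\big(D\ge\epsilon_*,\ \|\gamma\|_2^2>192\,nD\big)\le4e^{-d}.$$

*Proof.* Under $\mathbb P_0$, condition on everything the simulator has used so far. By Bayes' rule and Lemma 6, applied query by query, $\ell$ has density proportional to $\exp(z^\top Y_\tau-(1+\tau)\|z\|_2^2/2)$ on $\{z:P_Wz=P_W\ell\}$. By Lemma 2(i), each $\gamma_j$ is then conditionally $N(0,1)$. Thus, if $\mathcal F$ is the simulator's information before the backward queries of the round,
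$$\mathbb E_0\big[e^{\|\gamma\|_2^2/4}\mid\mathcal F\big]\le2^{K/2}.\tag{3}$$

Fix $\epsilon\ge\epsilon_*$. We construct an event $\mathcal E$ such that
$$\mathcal E\cap\{D\le\epsilon/2\}\in\mathcal F,\qquad\mathbb P_0(\mathcal E)\le2^{-n}e^{10n\epsilon},\qquad\mathbb P_\rho(\mathcal E^c)\le e^{-n\epsilon}.\tag{4}$$
For $\epsilon>1$, take the whole space. For $\epsilon\le1$, write $\epsilon Y_{\epsilon^{-2}}=\ell/\epsilon+\zeta$ with $\zeta\sim N(0,I_n)$, and set
$$\mathcal E=\Big\{\prod_is(\ell_i/\epsilon+\zeta_i)\ge e^{-10n\epsilon}\Big\}.$$
If $D\le\epsilon/2$ then $\tau\ge\epsilon^{-2}$, which gives the first property. Under $\mathbb P_0$ the product has mean $2^{-n}$, so Markov's inequality gives the second.

For the third, $\rho\epsilon\ge1$ implies $s(\rho z)e^{-z/(2\epsilon)}\le e^{-|z|/(2\epsilon)}$. Since $s(a)^{-1/2}\le1+e^{-a/2}$,
$$\mathbb E_\rho\,s(\ell_1/\epsilon+\zeta_1)^{-1/2}\le1+e^{1/8}\sqrt{2/\pi}\int e^{-|z|/(2\epsilon)}dz\le1+4\epsilon.$$
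Hence $\mathbb P_\rho(\mathcal E^c)\le e^{-5n\epsilon}(1+4\epsilon)^n\le e^{-n\epsilon}$.

Combining (2), (3) and (4) with $K\le d\le n\epsilon$ gives
$$\mathbb P_\rho\big(D\le\epsilon/2,\ \|\gamma\|_2^2>48n\epsilon\big)\le e^{-n\epsilon}+e^{10n\epsilon}2^{K/2}e^{-12n\epsilon}\le2e^{-n\epsilon}.$$
The sum of these bounds over $\epsilon=2^j\epsilon_*$, $j\ge0$, is at most $4e^{-d}$. If $D\ge\epsilon_*$, one of these values of $\epsilon$ lies in $[2D,4D]$. ∎

For $0\le t<T$, let $D_t$ be the distance after the forward queries of round $t+1$. Let $D_T$ be the distance after the final closing. Put
$$\epsilon_t=c_0\,\kappa^{1-2^{-t}},\qquad c_0=1/1600.$$

**Proposition 1.** If $\epsilon_{T-1}\ge\max\{\kappa,1/\rho\}$, then with $\mathbb P_\rho$-probability at least $0.95$, we have $D_t\ge\epsilon_t$ for all $0\le t\le T$.

*Proof.* A forward query other than a closing query multiplies $D^2$ by $1-\alpha^2$. By Lemma 1, the conditional mean of $\alpha^2$ is at most $1/(d-K)$. So with probability at least $1-2/99$, these $\alpha^2$ sum to at most $1/2$. All such queries together then reduce $D^2$ by a factor of at most 2.

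Now fix a round, and let $Z$ have the columns $z_1,\dots,z_k$ from Lemma 2(ii). These are the first $k$ of $K$ independent standard Gaussian vectors in dimension at least $0.98d$. By Lemma 8, $Z^\top Z\succeq(d/4)I_k$ with probability at least $1-e^{-d/32}$.

The closing adds the vectors $\gamma_jb+z_j$ to $V$. The resulting distance $D^+$ satisfies
$$(D^+)^2=D^2\min_{a\in\mathbb R^k}\big\{(1-a^\top\gamma)^2+\|Za\|_2^2\big\}\ge\frac{D^2}{1+4\|\gamma\|_2^2/d}.$$
If $D\ge\epsilon_*$ and $\|\gamma\|_2^2\le192nD$, the right side is at least $\kappa D/769$.

By Lemma 3, the total failure probability is at most $2/99+T(4e^{-d}+e^{-d/32})\le0.05$. Outside this event, $D_0\ge c_0$, and $D_t^2\ge c_0\kappa D_{t-1}$ whenever $D_{t-1}\ge\epsilon_*$. The sequence $\epsilon_t$ is nonincreasing and satisfies $\epsilon_t^2=c_0\kappa\epsilon_{t-1}$. The claim follows by induction. ∎

### A.4 Concluding the proof

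**Case 1: $\epsilon_{T-1}\ge1/R$.** Here $R_T=c_0/\epsilon_{T-1}$ and $\epsilon_T=c_0\sqrt{\kappa/R_T}$. Since $\kappa\le1/R$, Proposition 1 applies with $\rho=R$. After the final closing, Lemma 1 gives $\hat r^\top b\le0$ with probability at least $1/2$. On that event,
$$\|\hat r-r\|_2\ge(r-\hat r)^\top b\ge D_T.$$
So the error is at least $\epsilon_T$ with probability at least $0.45$. This holds on average over $r$, and hence for some fixed $r$.

The same argument proves Remark 2, because $T\le\log_2\log_2(n/d)-3$ implies $\epsilon_{T-1}\ge\kappa$.

**Case 2: $\epsilon_{T-1}<1/R$.** Here $R_T\ge c_0R$, so the claim is the full-data lower bound of [HM24]. We recall the argument. By Lemma 7, the Kullback–Leibler divergence between the samples under $Rr$ and $Rr'$ is $nRq(R)\|r-r'\|_2^2/2$. Take $2^{d-1}$ unit vectors with pairwise distances in $[\delta,C\delta]$, where $\delta=c\sqrt{d/(nR)}$. For small $c$, Fano's inequality gives error at least $\delta/2$ with probability at least $1/3$ at one of them. ∎

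## B Proof of Theorem 2 (Norm Lower Bound)

Fix $\epsilon$ with $1/\rho\le\epsilon\le1/2$. Let $\tau_0=\epsilon^{-2}-1$ and $\mu=\epsilon^2Y_{\tau_0}$. Under $\mathbb P_\rho$, the pairs $(\ell_i,\mu_i)$ are i.i.d. Their density at a point $(z,\mu)\in\mathbb R^2$ is
$$2\phi_{\sqrt{1-\epsilon^2}}(\mu)\,\nu_\mu(z)\le\nu_\mu(z),\qquad\nu_\mu(z):=s(\rho z)\phi_\epsilon(z-\mu).\tag{5}$$
The score with respect to $\log\rho$ is
$$S=\sum_{i=1}^n\psi(\ell_i),\qquad\psi(z)=\rho z\,s(-\rho z),$$
and $\mathbb E_\rho\psi(\ell_i)=0$. We use $s'(a)=s(a)s(-a)\le e^{-|a|}$ repeatedly.

### B.1 Decomposing the score

**Lemma 4.** There are functions $f_\mu$ and $H_\mu$, with $H_\mu'$ Lipschitz and with $H_\mu,H_\mu'$ vanishing at infinity, such that $\psi=f_\mu+H_\mu''/\nu_\mu$ almost everywhere and:

(i) $\mathbb E_\rho f_{\mu_1}(\ell_1)=0$ and $\mathbb E_\rho f_{\mu_1}(\ell_1)^2\lesssim\rho^{-4}\epsilon^{-3}$;

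(ii) $|\psi(z)|+|f_\mu(z)|+\rho^2|H_\mu(z)|/\nu_\mu(z)\lesssim1+\rho z_-$.

*Proof.* The bound on $\psi$ in (ii) is immediate.

**Large $\mu$.** If $|\mu|>\rho\epsilon^2/2$, set $f_\mu=\psi$ and $H_\mu=0$. By (5), the contribution to the second moment is at most
$$\frac8{(\rho\epsilon^2)^3}\iint|\mu|^3\psi(z)^2\nu_\mu(z)\,d\mu\,dz\lesssim\frac1{(\rho\epsilon^2)^3}\int\rho^2z^2e^{-\rho|z|}(|z|^3+\epsilon^3)\,dz\lesssim\frac1{\rho^4\epsilon^3}.$$

**Small $\mu$.** If $|\mu|\le\rho\epsilon^2/2$, put $G(z)=\phi_\epsilon(z-\mu)$ and $\delta=\epsilon/(1+|\mu|/\epsilon)$. Then $\rho\delta\ge2/3$, and $\nu_\mu\asymp G(0)$ on $[0,\delta]$. If $z$ lies between $0$ and $z'$, then
$$G(z')\le G(z)e^{\rho|z'-z|/2}.\tag{6}$$
Also, for $z\ge0$,
$$|G(z)-G(-z)|\le2G(0)\sinh(z|\mu|/\epsilon^2)\le2G(0)(z/\delta)e^{\rho z/2}.$$
We have $\psi\nu_\mu=\rho z\,s'(\rho z)G(z)$, and $zs'(\rho z)$ is odd. The last two displays therefore give
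$$\Big|\int\psi\nu_\mu\Big|\lesssim\frac{G(0)}{\rho^2\delta},\qquad\Big|\int z\psi\nu_\mu\Big|\lesssim\frac{G(0)}{\rho^2}.$$

Let $p$ be the function that is affine on $[0,\delta]$, vanishes elsewhere, and has the same zeroth and first moments as $\psi\nu_\mu$. Rescaling $[0,\delta]$ to $[0,1]$ shows that $|p|\lesssim G(0)(\rho\delta)^{-2}$. Set $f_\mu=p/\nu_\mu$, so that $|f_\mu|\lesssim(\rho\delta)^{-2}\lesssim1$. The contribution to the second moment is at most a constant times
$$\int\delta\,G(0)(\rho\delta)^{-4}\,d\mu=\frac1{\rho^4\epsilon^3}\int(1+|\mu|/\epsilon)^3\phi_\epsilon(\mu)\,d\mu\lesssim\frac1{\rho^4\epsilon^3}.$$
For every $\mu$, large or small, $\int f_\mu\nu_\mu=\int\psi\nu_\mu$. Hence $f_{\mu_1}(\ell_1)$ has mean zero, and (i) follows.

Since $\psi\nu_\mu-p$ has two vanishing moments, we may define
$$H_\mu(z)=\int_{-\infty}^z(z-z')(\psi\nu_\mu-p)(z')\,dz'=\int_z^\infty(z'-z)(\psi\nu_\mu-p)(z')\,dz'.$$
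Then $H_\mu''=(\psi-f_\mu)\nu_\mu$. Use the first formula for $z<0$ and the second for $z\ge0$. By (6), the term $\psi\nu_\mu$ contributes at most
$$G(z)\int_0^\infty x\,\rho(|z|+x)e^{-\rho|z|-\rho x/2}dx\lesssim\rho^{-2}(1+\rho|z|)e^{-\rho|z|}G(z).$$
The term $p$ contributes $O(G(0)/\rho^2)$, and only when $0\le z\le\delta$. Dividing by $\nu_\mu(z)\ge\frac12e^{-\rho z_-}G(z)$ proves (ii). ∎

### B.2 The effect of exact measurements

**Proposition 2.** Let $\mathcal G$ be generated by the vector $\mu$, an independent seed, and at most $K$ adaptively chosen measurements $w_j^\top\ell$. Then
$$\mathbb E_\rho\big|\mathbb E_\rho[S\mid\mathcal G]\big|\lesssim\sqrt{\frac n{\rho^4\epsilon^3}}+K\log^2n.$$

*Proof.* We may assume that there are exactly $K$ orthonormal measurements, with span $W$. Write
$$\psi_i=\psi(\ell_i),\quad f_i=f_{\mu_i}(\ell_i),\quad\chi_i=\frac{H_{\mu_i}(\ell_i)}{\nu_{\mu_i}(\ell_i)},\quad M=1+\rho\max_i(\ell_i)_-.$$
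Since $\mathbb P_\rho(\rho(\ell_i)_->x)\le e^{-x}$, we have $\|M\|_{L^2}\lesssim\log n$. Lemma 4(i) gives
$$\mathbb E_\rho\Big|\sum_if_i\Big|\lesssim\sqrt{n\rho^{-4}\epsilon^{-3}}.$$
It remains to treat $\sum_i(\psi_i-f_i)$.

The leverages $h_i=\|P_We_i\|_2^2$ are $\mathcal G$-measurable and sum to $K$. At most $2K$ of them exceed $1/2$. By Lemma 4(ii), these indices contribute $O(K\,\mathbb E_\rho M)=O(K\log n)$.

**Integration by parts.** By Lemma 6, given $\mathcal G$, the vector $\ell$ has density proportional to $N(z)=\prod_j\nu_{\mu_j}(z_j)$ on a translate of $W^\perp$. Let $U_j$ and $U_j'$ be the first two derivatives of $\log\nu_{\mu_j}$ at $\ell_j$. Then
$$|U_j|\le\rho+|\ell_j-\mu_j|/\epsilon^2,\qquad|U_j'|\le\rho^2/4+\epsilon^{-2}\le2\rho^2.\tag{7}$$

Fix $i$ with $h_i\le1/2$, and write
$$v=\frac{P_W^\perp e_i}{1-h_i}=e_i-\bar v,\qquad\bar v=\frac{P_We_i-h_ie_i}{1-h_i}.$$
The vector $v$ lies in $W^\perp$ and has $v_i=1$. Thus $H_{\mu_i}''(z_i)$ is the second derivative of $z\mapsto H_{\mu_i}(z_i)$ along $v$. Integrating by parts twice along $v$ moves both derivatives onto $\prod_{j\ne i}\nu_{\mu_j}(z_j)$. This gives
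$$\mathbb E_\rho[\psi_i-f_i\mid\mathcal G]=\mathbb E_\rho\Big[\chi_i\Big((\bar v^\top U)^2+\sum_j\bar v_j^2U_j'\Big)\,\Big|\,\mathcal G\Big].$$
Here $\|\bar v\|_2^2=h_i/(1-h_i)\le2h_i$ and $(\bar v^\top U)^2\le8(P_WU)_i^2+8h_i^2U_i^2$. Also $|\chi_i|\lesssim M/\rho^2$ by Lemma 4(ii). Summing over $i$, the indices with $h_i\le1/2$ contribute at most a constant times
$$\rho^{-2}\,\mathbb E_\rho\Big[M\Big(\|P_WU\|_2^2+K\max_iU_i^2+K\rho^2\Big)\Big].\tag{8}$$

**Bounding (8).** By (5), the density of $(\ell_i-\mu_i)/\epsilon$ is at most $2\phi_1$. So (7) gives $\|\max_iU_i^2\|_{L^2}\lesssim\rho^2\log n$.

To bound $P_WU$, condition on $\mu$, the seed and the first $j-1$ measurements. Then $w_j$ is fixed, and $\ell$ has density proportional to $N$ on an affine subspace that is invariant under translation by $w_j$. By (7), for every real $a$,
$$N(\ell+aw_j)\ge N(\ell)\exp(a\,w_j^\top U-\rho^2a^2).$$
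Integrating over the subspace gives $\mathbb E_\rho e^{aw_j^\top U}\le e^{\rho^2a^2}$. Hence $\|w_j^\top U\|_{L^4}\lesssim\rho$, even though $w_j$ is adaptive. It follows that $\|P_WU\|_2^2=\sum_j(w_j^\top U)^2$ has $L^2$ norm $O(K\rho^2)$.

By Cauchy–Schwarz, (8) is $O(K\log^2n)$. ∎

### B.3 Concluding the proof

We compare $\rho=R$ with $\rho=R'=(1+\Delta)R$, where $\Delta\le1$. Let $\mathcal B=\{\hat\rho\ge(1+\Delta/2)R\}$. It suffices to prove
$$\mathbb P_{R'}(\mathcal B)-\mathbb P_R(\mathcal B)\le0.15.\tag{9}$$
Indeed, one of $\mathbb P_R(\mathcal B)$ and $\mathbb P_{R'}(\mathcal B^c)$ then exceeds $0.4$. So at some fixed $\theta^*\in\Theta_R$, the error is at least $R\Delta/2$ with that probability.

By (2), every bounded statistic $\varphi$ satisfies $\rho\,\partial_\rho\mathbb E_\rho\varphi=\mathbb E_\rho[\varphi S]$.

**Case 1: $\epsilon_{T-1}\ge1/R$.** Take $\epsilon=\epsilon_{T-1}=c_0/R_T$. Run the simulator without the final closing, which the output does not need. Abort if it asks for $Y$ beyond time $\tau_0$. By Lemma 2(i) and Proposition 1, this has $\mathbb P_{R'}$-probability at most $0.05$.

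The path $(Y_\tau)_{\tau\le\tau_0}$ is determined by $\mu$ and a Brownian bridge independent of $(\ell,\mu)$. Include this bridge, $r$ and the simulator's other randomness in the seed. Then the indicator $\varphi$ that the run is not aborted and $\mathcal B$ occurs is $\mathcal G$-measurable, with $\mathcal G$ as in Proposition 2. Therefore
$$\mathbb E_{R'}\varphi-\mathbb E_R\varphi\lesssim\Delta\Big(\sqrt{nR_T^3/R^4}+K\log^2n\Big).$$
So (9) holds for $\Delta=c\min\{R^2/\sqrt{nR_T^3},\,1/(K\log^2n)\}$.

**Case 2: $\epsilon_{T-1}<1/R$.** Here $R_T\asymp R$, and the claim is the full-data bound of [CM26b]. To see it directly, note that $\mathbb E_\rho\psi(\ell_1)^2\lesssim1/\rho$, so $\mathbb E_\rho|S|\lesssim\sqrt{n/\rho}$. Thus (9) holds for $\Delta=c\sqrt{R/n}$. ∎

## C Proof of Theorem 3 (Performance of Algorithm 1)

**Lemma 5 (Residual moments).** Let $r'$ be a unit vector, $\Pi$ a plane containing $r$ and $r'$, and $\omega=\|r'-r\|_2+2/R$. For a fresh sample $(x,y)$, the residual $\xi=s(nx^\top r')-y$ is independent of $P_\Pi^\perp x$, and
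$$\mathbb E\big[\xi^2(1+\|P_\Pi x\|_2^2)\big]\lesssim\omega,\qquad\mathbb E\big[\xi^2(x^\top r)^2\big]\lesssim\omega^3.$$

*Proof.* The residual depends only on $P_\Pi x$ and the label noise, which gives the independence. Let $\mathcal D$ be the event that $x^\top r$ and $x^\top r'$ have different signs. Since $|\xi|\le1$ and $n,\rho\ge R$,
$$\mathbb E[\xi^2\mid x]\le e^{-R|x^\top r'|}+e^{-R|x^\top r|}+\mathbf 1_{\mathcal D}.$$

The event $\mathcal D$ has probability $O(\omega)$ and is independent of $\|P_\Pi x\|_2$. On it, $|x^\top r|\le\omega\|P_\Pi x\|_2$. This handles the last term.

For a unit vector $u\in\Pi$, bounding the density of $x^\top u$ by a constant gives
$$\mathbb E\big[e^{-R|x^\top u|}(1+\|P_\Pi x\|_2^2)\big]\lesssim R^{-1},\qquad\mathbb E\big[e^{-R|x^\top u|}(x^\top u)^2\big]\lesssim R^{-3}.$$
Apply these with $u=r$ and $u=r'$. In the second case, use $(x^\top r)^2\le2(x^\top r')^2+2\omega^2\|P_\Pi x\|_2^2$. ∎

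### C.1 Direction error

Let $g_t=v_t-q(\rho)r$ and $\omega_t=\|\hat r_t-r\|_2+2/R$. Condition on the earlier batches. Then $g_t$ has mean zero by Lemma 7, and second moment $O(d\omega_{t-1}/n_t)$ by Lemma 5. We also have $\|\hat r_t-r\|_2\le2\|g_t\|_2/q(1)$ and $n_t\ge2^{t-T-2}n$. By Jensen's inequality,
$$\mathbb E\|\hat r_t-r\|_2\le C_1\sqrt{2^{T-t}\kappa\,\mathbb E\omega_{t-1}}.\tag{10}$$

Choose $C_2\ge4$ with $C_1\sqrt{2C_2}+2\le C_2$. We have $\omega_0\le4$ and $R_1=1$. Moreover, $\kappa\le1/R$ implies $\sqrt{\kappa/R_t}\le1/R_{t+1}$. Induction using (10) now gives
$$\mathbb E\omega_t\le C_2\,2^{T-t}/R_{t+1}.$$
In particular, $\mathbb E\omega_{T-1}\lesssim1/R_T$. By (10), $\mathbb E\|\hat r_T-r\|_2\lesssim\sqrt{\kappa/R_T}$. Markov's inequality gives the direction bound with probability $0.97$.

### C.2 Norm error

Condition on the first $T-1$ batches, and take $\Pi$ containing $r$ and $\hat r_{T-1}$. Given the residuals, $P_\Pi^\perp v_T$ is centered Gaussian with covariance $\sigma^2P_\Pi^\perp$, where $\sigma^2=n_T^{-2}\sum_{i\in I_T}\xi_i^2$. Write
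$$\hat Q-q(\rho)^2=2q(\rho)\,r^\top g_T+\|P_\Pi g_T\|_2^2+\big(\|P_\Pi^\perp v_T\|_2^2-(d-2)\sigma^2\big).$$
By Lemma 5, the three terms have conditional $L^1$ norms at most constants times
$$\sqrt{\omega_{T-1}^3/n},\qquad\omega_{T-1}/n,\qquad\sqrt d\,\omega_{T-1}/n.$$
With probability $0.97$, $\omega_{T-1}\lesssim1/R_T$. Since $dR_T\le n$, Markov's inequality then gives
$$|\hat Q-q(\rho)^2|\lesssim(nR_T^3)^{-1/2}$$
with conditional probability $0.97$.

By Lemma 7, $(q^2)'\asymp R^{-3}$ on $[R/2,4R]$. If $nR_T^3\ge C'R^4$, the last display forces $\hat\rho$ into this interval. The mean value theorem gives $|\hat\rho-\rho|\lesssim R^3/\sqrt{nR_T^3}$. A union bound completes the proof. ∎

### C.3 Proof of Corollary 1

We have $\|\hat\theta-\theta^*\|_2\le|\hat\rho-\rho|+\rho\|\hat r_T-r\|_2$, and $n/R\to\infty$ in both parts. So Theorem 3 attains (1) whenever $R/R_T=O(1)$.

Conversely, apply Theorem 1 to $\hat\theta/R$ and Theorem 2 to $\|\hat\theta\|_2$. At some $\theta^*\in\Theta_R$, with probability at least $1/3$, the error is at least (1) times
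$$c\min\bigg\{\sqrt{\frac R{R_T}},\ \frac{\sqrt{n/R}}{T\log^2n}\bigg\}.$$
The second entry diverges in (a) for fixed $T$, and in (b) for $T\le\log_2\log_2R$. Hence $R/R_T=O(1)$ is also necessary.

In (a), this condition reads $(1+\lambda)(1-2^{1-T})\ge1$. In (b), it reads $2^{-T}\log R=O(1)$. ∎

## D Technical Lemmas

**Lemma 6 (Adaptive conditioning).** Let a random vector have a positive density on an affine space. Observe finitely many linear functionals of it, each chosen measurably from the earlier answers and an independent seed. Its conditional law is then the normalized restriction of the density to the affine subspace consistent with the answers.

In particular, if $A$ is standard Gaussian and the queries span $V$ and $W$, then $P_W^\perp AP_V^\perp$ is conditionally standard Gaussian on $W^\perp\otimes V^\perp$.

*Proof.* Given the seed and the earlier answers, the next functional is fixed. The claim follows from Fubini's theorem by induction. The Gaussian case is the conditioning technique of [Bol14, BM11]. ∎

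**Lemma 7** ([CM26a, Appendix D]). For $x\sim N(0,I_d)$, a unit vector $u$ and $a\ge0$, we have $\mathbb E[s(ax^\top u)x]=q(a)u$. The function $q$ increases strictly from $0$ to $1/\sqrt{2\pi}$, and $q'(a)\asymp(1+a)^{-3}$.

**Lemma 8** ([DS01, Theorem II.13]). Let $N\ge K$ and $x>0$. The smallest singular value of an $N\times K$ standard Gaussian matrix is at least $\sqrt N-\sqrt K-x$ with probability at least $1-e^{-x^2/2}$.
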